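# Almost All Qubit Stabiliser States Are Determined by Their Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which quantum states have the same von Neumann entropies as a typical stabiliser state. For all but an exponentially small fraction of the stabiliser states $\psi$ of $n$ qubits, with one qubit per party, we give a complete answer. Any pure state, of arbitrary finite local dimensions, which exactly saturates strong subadditivity wherever $\psi$ does, is equivalent under local isometries to a tensor power of $\psi$ or of its double. In particular, $\psi$ is the only finite-dimensional state with its entropy vector, up to local isometries. We also solve the same problem for a ground state of the square-lattice toric code, where the solutions correspond to the finite abelian groups.

## 1 Introduction

### 1.1 Background

The entropy vector of a multi-party state lists the von Neumann entropies $S(J)$ of all its reduced states. Linden, Matúš, Ruskai and Winter [12] found the cone generated by these vectors for stabiliser states of four parties and a purifier, and gave a stabiliser state on each extremal ray. Such a ray need not single out that state. For instance, $\sqrt p\,|0000\rangle+\sqrt{1-p}\,|1111\rangle$ lies on the same ray for every $0<p<1$.

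Here we consider the inverse problem for a typical stabiliser state of many qubits: which states have its entropies? One might expect many, since entropies depend only on spectra, and we put no bound on the dimension. We show that they determine the state. The local dimensions, the Pauli operators and the stabiliser group can all be reconstructed from the equalities in strong subadditivity.

### 1.2 Definitions and results

All Hilbert spaces are finite-dimensional and logarithms are binary. For disjoint sets of parties,
$$I(A:B|C)=S(AC)+S(BC)-S(ABC)-S(C)\ge 0 .$$
Two pure states are *equivalent* if they are related by unitaries between the supports of their one-party marginals.

**Definition 1.** A pure $n$-party state $\phi$ is a *model* of a pure $n$-party state $\psi$ if every $I(A:B|C)$ which vanishes for $\psi$ also vanishes for $\phi$. Here $C$ may be empty.

Every state whose entropy vector is a multiple of $S_\psi$ is a model. Besides the tensor powers of $\psi$, this includes those of its *double* $\tilde\psi$, a stabiliser state with two qubits per party defined in Section 2.2. For a graph state, $\tilde\psi$ is the graph state of the bipartite double cover.

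**Theorem 2.** *There is a constant $c>0$ such that the following holds for all but a fraction $O(2^{-cn})$ of the $n$-qubit stabiliser states $\psi$, with one qubit per party. Up to equivalence, the models of $\psi$ are exactly*
$$\psi^{\otimes k}\quad(k\ge0)\qquad\text{and}\qquad\tilde\psi^{\otimes k}\quad(k\ge1),$$
*and no two of these are equivalent.*

Since $S_{\tilde\psi}=2S_\psi$, we obtain at once:

**Corollary 3.** *For these $\psi$ and $t>0$, the vector $tS_\psi$ is the entropy vector of a finite-dimensional state if and only if $t$ is an integer. Up to equivalence, there is one such state for odd $t$ and there are two for even $t$.*

Our method also applies to explicit states. Orient the edges of the $\ell\times\ell$ square lattice on the torus, and regard each edge as a party. For a finite abelian group $T$ put
$$|\tau_T\rangle\propto\sum_{s}\ \bigotimes_{e}\,|s(\text{head of }e)-s(\text{tail of }e)\rangle ,$$
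where $s$ runs over the $T$-valued functions on the vertices. This is a ground state of Kitaev's model [10] for $T$, and $T=\mathbb Z_2$ gives the toric code.

**Theorem 4.** *For $\ell\ge5$, the models of $\tau_{\mathbb Z_2}$ are, up to equivalence, exactly the states $\tau_T$. Non-isomorphic groups give inequivalent states.*

### 1.3 Earlier rigidity results

In the classical setting, Matúš [13] showed that random variables whose entropies are proportional to certain matroid rank functions must come from a group.

The closest quantum result is due to Song and Cao [16]. They consider two eight-party entropy vectors, obtained from the matroids $AG(3,2)$ and $R_8$. They prove that a state of local dimension $D$ which has one of these vectors, in units of $\log D$, is equivalent to a stabiliser state. For the first vector they obtain uniqueness at $D=2$, and they leave uniqueness in higher dimensions open. Their proof, like ours, goes from the equality conditions for strong subadditivity [9] to error groups. Theorem 2 covers almost every qubit stabiliser state, assumes nothing about the local dimensions or the values of the entropies, and lists all the solutions.

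For graph states the entropy vector is the cut-rank function of the graph. Bouchet conjectured that this function determines a graph up to local complementation. That is false in general [8], but true for bipartite and for distance-hereditary graphs (see [5]). It follows from our results that it is true for almost all graphs (Corollary 16).

The use of stabilisers of minimal support to control local unitaries goes back to Rains [15]. There both states are known to be stabiliser states, which in our setting is the main thing to be proved.

### 1.4 Structure of the paper

Section 2 collects notation and standard facts. In Section 3 we construct error groups inside an arbitrary model. Section 4 classifies the models under a combinatorial condition on the stabiliser group, and Section 5 shows that this condition almost always holds. Section 6 treats the toric code. We end with some limitations and open questions.

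## 2 Preliminaries

### 2.1 Notation

Let $V=\mathbb F_2^2=\{0,X,Y,Z\}$, with $\langle P,Q\rangle=1$ exactly when $P,Q$ are distinct and non-zero. Summing over the parties, or *sites*, gives a symplectic form on $V^n$. Modulo signs, the stabiliser group of an $n$-qubit stabiliser state $\psi$ is a *Lagrangian* subspace $G=G^\perp\subset V^n$. Each Lagrangian belongs to $2^n$ states, which differ by local Pauli operators.

Let $G_J$ consist of the elements of $G$ supported in $J$. Then $S_\psi(J)=|J|-\dim G_J$ [7, 12]. Hence a model of $\psi$ is a pure state for which
$$G_{ABC}=G_{AC}+G_{BC}\quad\Longrightarrow\quad I(A:B|C)=0. \tag{1}$$

From now on, marginals $\rho_J$ and entropies without a subscript refer to a model $\phi$. We shrink the local spaces $\mathcal H_a$ so that each $\rho_a$ has full rank. A unitary is *monomial* in a basis if it permutes the basis vectors up to phases.

### 2.2 Twisted tensor powers

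Let $\beta$ be a non-degenerate symmetric bilinear form on $T=\mathbb F_2^k$. The form $\langle\cdot,\cdot\rangle\otimes\beta$ on $V\otimes T$ is non-degenerate and alternating, so $V\otimes T$ labels the Pauli operators of $k$ qubits. The subspace $G\otimes T\subset(V\otimes T)^n$ is Lagrangian. It defines a stabiliser state $\psi_\beta$ with $k$ qubits per party, whose equivalence class depends only on $G$ and the isometry class of $\beta$.

Since $(G\otimes T)_J=G_J\otimes T$, this state has entropy vector $kS_\psi$, and so is a model. Orthogonal sums of forms give tensor products of states.

Every such $\beta$ either has an orthonormal basis or is an orthogonal sum of hyperbolic planes, and for $k\ge1$ not both [1]. In the first case $\psi_\beta$ is equivalent to $\psi^{\otimes k}$. We define $\tilde\psi$ to be $\psi_\beta$ for one hyperbolic plane, so that the second case gives $\tilde\psi^{\otimes k/2}$. This doubling is familiar from the conversion of stabiliser codes into CSS codes [3]; compare also [16, Corollary 1].

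### 2.3 Equality in strong subadditivity

**Proposition 5** ([9]). *Suppose that $I(K:L|C)=0$.*

*a) There is a channel $\Lambda$ from $C$ to $CL$ with $\rho_{KCL}=(\mathrm{id}_K\otimes\Lambda)\rho_{KC}$.*

*b) The support of $\rho_C$ decomposes as $\bigoplus_j\mathcal H_{C_j'}\otimes\mathcal H_{C_j''}$ in such a way that $\rho_{KCL}=\bigoplus_jp_j\,\rho_{KC_j'}\otimes\rho_{C_j''L}$.*

## 3 Error groups from entropies

**Definition 6.** An element $g\in G$ is *minimal* if $|\mathrm{supp}\,g|\ge3$ and $G_{\mathrm{supp}\,g}=\{0,g\}$. Two distinct minimal elements form a *clean pair* if
$$G_{\mathrm{supp}\,g\,\cup\,\mathrm{supp}\,h}=\{0,g,h,g+h\}.$$
A clean pair *touches at $a$* if the supports meet exactly in $a$; orthogonality then forces $g_a=h_a$. It *crosses at $b,c$* if the supports meet exactly in these two sites, and $g_b\ne h_b$, $g_c\ne h_c$.

For $B\subset\mathrm{supp}\,g$ and $K=\mathrm{supp}\,g\setminus B$, define a space of operators on $B$ by
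$$\mathcal S_B(g)=\{\mathrm{Tr}_K[\rho_{BK}(1\otimes O)] : O\text{ an operator on }K\}.$$
We say that $g$ *measures* a site $a$ of its support if $\mathcal S_a(g)$ is the algebra of all operators diagonal in some orthonormal basis, and $I(a:\mathrm{supp}\,g\setminus a)=S(a)$. We call this basis the *$g$-basis* of $a$.

### 3.1 Local bases

**Lemma 7.** *If a clean pair $g,h$ agree on $B\subset\mathrm{supp}\,g\cap\mathrm{supp}\,h$, then $\mathcal S_B(g)=\mathcal S_B(h)$. If $B=\{a\}$ and $g$ measures $a$, then so does $h$, in the same basis.*

*Proof.* Put $K=\mathrm{supp}\,g\setminus B$ and $L=\mathrm{supp}\,h\setminus B$. The space $G_{B\cup K\cup L}$ is spanned by $g\in G_{BK}$ and $g+h\in G_{K\cup L}$. So (1) gives $I(B:L\setminus K\,|\,K)=0$. By Proposition 5(a), $\rho_{BL}$ is the image of $\rho_{BK}$ under a channel from $K$ to $L$. Therefore $\mathcal S_B(h)\subset\mathcal S_B(g)$ and $I(B:L)\le I(B:K)$. The reverse relations follow by symmetry. ∎

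**Lemma 8.** *If $g,h$ touch at $a$, then both measure $a$.*

*Proof.* Let the supports be $aK$ and $aL$, and let $R$ be the remaining sites. The elements $g,h,g+h$ have supports $aK,aL,KL$, and any two of them span $G_{aKL}$. By (1),
$$I(a:K|L)=I(a:L|K)=I(K:L|a)=0 .$$
The chain rule now gives $I(a:K)=I(a:L)=I(K:L)$.

Any $f\in G_{aLR}$ is orthogonal to $g$, so $f_a\in\{0,h_a\}$, and $f$ or $f+h$ lies in $G_{LR}$. Thus $I(a:R|L)=0$. As $\phi$ is pure,
$$2S(a)=I(a:K)+I(a:LR)=2I(a:K).$$

Apply Proposition 5(b) with $C=a$. Then $\rho_{KL}=\sum_jp_j\,\rho_K^j\otimes\rho_L^j$. With $j$ regarded as a classical register, data processing gives
$$S(a)=I(K:L)\le I(K:j)\le H(p)\le S(a).$$
Equality in the last step means that every block of $\rho_a$ has rank one. Since $\rho_a$ has full rank, the blocks are one-dimensional. Equality in the middle step means that the $\rho_K^j$ have orthogonal supports. So $\rho_{aK}=\sum_jp_j|j\rangle\langle j|\otimes\rho^j_K$, and $g$ measures $a$. The same applies to $h$. ∎

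A subset of $[d]^J$ is *Latin* if any choice of all coordinates but one extends to exactly one of its elements.

**Lemma 9.** *If a minimal $g$ measures every site of $J=\mathrm{supp}\,g$, then these sites have a common dimension $d$. In the product of the $g$-bases, $\rho_J$ is the uniform distribution on a Latin set.*

*Proof.* The state $\rho_J$ commutes with the basis projectors at every site, so it is a classical distribution $p(z)$. Each $z_a$ is a function of the other coordinates, because $I(a:J\setminus a)=S(a)$. The coordinates in any proper subset $B$ of $J$ are independent, by (1) and $G_B=0$.

For $z$ in the support we therefore have $p(z)=\prod_{b\ne a}p_b(z_b)$ for every $a$. This implies $p_a(z_a)=p_b(z_b)$ for all $a,b$. Since $|J|\ge3$, every pair of values $(z_a,z_b)$ occurs. Hence all the $p_a$ are uniform on sets of the same size, and the claim follows. ∎

### 3.2 Weyl operators

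Suppose that $g$ and $h$ both measure $b$. Let $\Gamma_b(g,h)$ be the group, modulo scalars, of unitaries on $\mathcal H_b$ which are diagonal in the $g$-basis and monomial in the $h$-basis. For two general bases this group is trivial. For a crossing pair, the next lemma shows that $\Gamma_b(g,h)$ and $\Gamma_b(h,g)$ together form an error group in the sense of [11, 12].

**Lemma 10.** *Let $g,h$ cross at $b,c$, and let each measure every site of its support. Put $d=\dim\mathcal H_b$.*

*a) Only scalars are diagonal in both bases of $b$. Each of $\Gamma_b(g,h)$ and $\Gamma_b(h,g)$ consists of $d$ trace-orthogonal operators. The commutator $UU'U^{-1}U'^{-1}$ is a non-degenerate scalar pairing between these two groups.*

*b) There is an isomorphism $\theta:\Gamma_b(g,h)\to\Gamma_c(g,h)$ such that*
$$\mathcal S_{bc}(g)=\mathrm{span}\{U\otimes\theta U:\ U\in\Gamma_b(g,h)\}. \tag{2}$$

*Proof.* Let the supports be $bcK$ and $bcL$, and let $R$ be the remaining sites. Both $K$ and $L$ are non-empty. By Lemma 9,
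$$\rho_{bcK}\propto\sum_{z\in[d]^K}E_z\otimes|z\rangle\langle z|,\qquad \rho_{bcL}\propto\sum_{w\in[d]^L}F_w\otimes|w\rangle\langle w| .$$
Here $E_z$ is the rank $d$ projector given by a perfect matching between the $g$-bases of $b$ and $c$. Similarly, $F_w$ is given by a matching between the $h$-bases. The $E_z$ span $\mathcal S_{bc}(g)$. When one coordinate of $z$ runs through $[d]$, the corresponding $E_z$ sum to the identity, and likewise for $F_w$.

We first construct a maximally entangled basis of $bc$. The state $\rho_{bcKL}$ is supported in
$$\bigoplus_{z,w}\ (\mathrm{ran}\,E_z\cap\mathrm{ran}\,F_w)\otimes|z,w\rangle . \tag{3}$$
None of $g,h,g+h$ vanishes at $b$. Hence $G_{KL}=0$, and $\rho_{KL}=\rho_K\otimes\rho_L$ is maximally mixed. So every intersection in (3) is non-zero. Varying one coordinate of $z$ and one of $w$ gives $d^2$ mutually orthogonal intersections in a space of dimension $d^2$. Each intersection is therefore spanned by a single unit vector $u_{zw}$.

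By (1) we have $I(K:L|bc)=0$, which gives $S(bcKL)=(|K|+|L|)\log d$. Thus $\rho_{bcKL}$ is maximally mixed on (3). It follows that $-S(b|cKL)$ is the average entanglement entropy of the $u_{zw}$. An element of $G_{bR}$ is orthogonal to $g$ and $h$, so it vanishes at $b$. Hence $I(b:R)=0$, and purity gives
$$-S(b|cKL)=S(b|R)=\log d .$$
Every $u_{zw}$ is therefore maximally entangled.

Choose $z_1,\dots,z_d$ by varying one coordinate, and $w_1,\dots,w_d$ likewise. Put $u=u_{z_1w_1}$ and write $u_{zw}=(U_{zw}\otimes1)u$, with $U_{zw}$ unitary. The vector $u_{zw}$ is a sum over the matching $E_z$ with coefficients of equal modulus. So $U_{zw}$ is monomial in the $g$-basis, and its permutation determines, and is determined by, $E_z$. The same holds for the $h$-basis and $F_w$. In particular,
$$U_{z_1w}\in\Gamma:=\Gamma_b(g,h),\qquad U_{zw_1}\in\Gamma':=\Gamma_b(h,g).$$

To prove (a), note that the $d^2$ operators $U_{z_iw_j}$ are trace-orthogonal. Thus the $U_{z_1w_j}$ span the first diagonal algebra, the $U_{z_iw_1}$ span the second, and the two algebras meet in the scalars. A commutator of $U\in\Gamma$ and $U'\in\Gamma'$ lies in both algebras, so it is a scalar. If $U$ commutes with all of $\Gamma'$, then $U$ itself lies in both algebras. By symmetry the pairing is non-degenerate. Distinct elements of $\Gamma$ thus transform by distinct characters under conjugation by $\Gamma'$, and so are trace-orthogonal. There are at most $d$ of them, whence $\Gamma=\{U_{z_1w_j}\}$. Similarly $\Gamma'=\{U_{z_iw_1}\}$.

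For (b), define $\theta U$ by $(U\otimes\theta U)u=u$. This is complex conjugation with respect to any Schmidt bases of $u$, and both the $g$-bases and the $h$-bases are such, up to order and phases. So $\theta$ maps $\Gamma$ isomorphically onto $\Gamma_c(g,h)$.

The operators $U_{zw}$ and $U_{zw_1}U_{z_1w}$ induce the same permutations of both bases, so they are proportional by (a). For $U\in\Gamma$, it follows that $u_{zw}$ is an eigenvector of $U\otimes\theta U$. The eigenvalue is the commutator of $U$ and $U_{zw_1}$, which does not depend on $w$. Hence $U\otimes\theta U$ is a linear combination of $E_{z_1},\dots,E_{z_d}$. Finally, every $U_{zw_1}$ is proportional to some $U_{z_iw_1}$, so every $E_z$ equals some $E_{z_i}$. Thus $\dim\mathcal S_{bc}(g)=d$, and (2) follows. ∎

The $U$ in (2) are linearly independent, as are the $\theta U$. So the only product operators in $\mathcal S_{bc}(g)$ are the multiples of the $U\otimes\theta U$. Consequently, *the space $\mathcal S_{bc}(g)$ alone determines $\Gamma_b(g,h)$, $\Gamma_c(g,h)$ and $\theta$.*

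### 3.3 Stabilisers

**Lemma 11.** *Let a minimal $g$ measure every site of its support $J$. Suppose that each $b\in J$ carries a group $\Gamma_b$, modulo scalars, of $d$ trace-orthogonal unitaries diagonal in the $g$-basis. Suppose also that, for each edge $bc$ of a connected graph on $J$, the space $\mathcal S_{bc}(g)$ has the form (2) for an isomorphism $\theta_{bc}:\Gamma_b\to\Gamma_c$. Then the group*
$$T_g=\Big\{\bigotimes_{b\in J}U_b:\ U_b\in\Gamma_b,\ \ U_c=\theta_{bc}U_b\text{ on every edge}\Big\}$$
*projects isomorphically onto each $\Gamma_b$, and $\phi$ is an eigenvector of all its elements.*

*Proof.* Choose representatives for the $\Gamma_b$, and expand $\rho_J=d^{-|J|}\sum_Uc_UU$ over all products $U=\bigotimes_bU_b$. Then $c_U=\langle\phi|U^\dagger|\phi\rangle$, so $|c_U|\le1$. By Lemma 9,
$$\sum_U|c_U|^2=d^{|J|}\,\mathrm{Tr}\rho_J^2=d .$$
For an edge $bc$, contract $\rho_J$ with $\bigotimes_{x\ne b,c}U_x^\dagger$. The result lies in $\mathcal S_{bc}(g)$, so $c_U\ne0$ forces $U_c=\theta_{bc}U_b$. Thus only elements of $T_g$ contribute. By connectedness $T_g$ injects into each $\Gamma_b$, so $|T_g|\le d$. It follows that $|T_g|=d$ and that $|c_U|=1$ throughout $T_g$. ∎

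## 4 Classification of the models

**Definition 12.** Let $n\ge3$. A set $\mathcal L\subset G$ of minimal elements is *rich* if:

- **(R1)** any two distinct elements of $\mathcal L$ form a clean pair;
- **(R2)** whenever $|B|\le3$ and $u,v\in V^B$ are orthogonal, there are $g,h\in\mathcal L$ which restrict to $u,v$ on $B$ and have disjoint supports outside $B$;
- **(R3)** $\mathcal L$ spans $G$.

**Theorem 13.** *If $G$ contains a rich set, then every model of $\psi$ is equivalent to $\psi_\beta$ for a form $\beta$ which is unique up to isometry.*

*Proof.* Below, $P,P',Q,Q'$ denote non-zero elements of $V$. By (R2), for each site $a$ and each $P$ there is a pair in $\mathcal L$ touching at $a$ with value $P$. By Lemmas 7 and 8, every $g\in\mathcal L$ measures every site $a$ of its support, in a basis depending only on $(a,g_a)$. Any two sites lie in a common support, so all have the same dimension $d$.

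For $b\ne c$, $P\ne Q$ and $P'\ne Q'$, condition (R2) gives a pair crossing at $b,c$ with $(g_b,g_c)=(P,P')$ and $(h_b,h_c)=(Q,Q')$. The group $\Gamma_b(g,h)$ depends only on $b,P,Q$. By Lemma 7, the space $\mathcal S_{bc}(g)$ is the same for all $g\in\mathcal L$ with values $(P,P')$ at $b,c$. By the observation after Lemma 10, the group is therefore independent of $Q$; we call it $\Gamma_{b,P}$. For the same reason we obtain well-defined isomorphisms
$$\theta_{(b,P)\to(c,P')}:\Gamma_{b,P}\to\Gamma_{c,P'}\qquad(b\ne c),$$
and reversing the arrow gives the inverse.

Lemma 11 now applies to each $g\in\mathcal L$, with the complete graph on its support. By (R2), any non-zero values on three sites occur in some $g\in\mathcal L$. Since $T_g$ projects onto each factor, the maps $\theta$ compose consistently around every triangle with three distinct sites.

Put $T=\Gamma_{1,X}$ and define isomorphisms $U_{b,P}:T\to\Gamma_{b,P}$ by
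$$U_{b,P}=\theta_{(1,X)\to(b,P)}\quad(b\ne1),\qquad U_{1,P}=\theta_{(2,X)\to(1,P)}\circ U_{2,X}.$$
Then $\theta_{(b,P)\to(c,P')}\circ U_{b,P}=U_{c,P'}$ for all $b\neq c$. For $b,c\ne1$ this follows from the triangle through $(1,X)$. For $b=1$ and $c\ge3$ use the triangle through $(2,X)$, and then for $b=1$ and $c=2$ the one through $(3,X)$. Thus $\phi$ is an eigenvector of
$$U_g(\alpha)=\bigotimes_{b\in\mathrm{supp}\,g}U_{b,g_b}(\alpha)\qquad(g\in\mathcal L,\ \alpha\in T). \tag{4}$$

We next determine the commutation relations. For $P\ne Q$ let $\omega_b^{PQ}(\alpha,\alpha')$ be the scalar commutator of $U_{b,P}(\alpha)$ and $U_{b,Q}(\alpha')$. Two unitaries which commute up to a scalar and share an eigenvector must commute. Applied to (4) for crossing pairs, this gives
$$\omega_b^{PQ}\,\omega_c^{P'Q'}=1\qquad(b\ne c,\ P\ne Q,\ P'\ne Q').$$
Since $n\ge3$, all these pairings equal a single $\omega$, and $\omega^2=1$. Exchanging $P$ and $Q$ gives $\omega(\alpha',\alpha)=\omega(\alpha,\alpha')^{-1}$, so $\omega$ is symmetric. As it is non-degenerate, $T\cong\mathbb F_2^k$ for some $k$. Hence $d=2^k$ and $\omega=(-1)^\beta$, with $\beta$ as in Section 2.2.

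The product $U_{b,X}(\alpha)U_{b,Y}(\alpha)U_{b,Z}(\alpha)$ commutes with every $U_{b,P}(\alpha')$, because $\omega^2=1$. It is therefore a scalar, by Lemma 10(a). So $P\otimes\alpha\mapsto U_{b,P}(\alpha)$ extends to a projective representation of $V\otimes T$, of dimension $2^k$, with commutator form $\langle\cdot,\cdot\rangle\otimes\beta$. Up to phases and a unitary on $\mathcal H_b$, this is the representation by Pauli operators. By (4) and (R3), $\phi$ is a joint eigenvector of $G\otimes T$, and so is equivalent to $\psi_\beta$.

Finally, the isometry class of $\beta$ was obtained from the marginals of $\phi$ in a way which is invariant under equivalence. For $\phi=\psi_\beta$, the marginal on $\mathrm{supp}\,g$ is a normalised signed sum of the Pauli operators $g\otimes\alpha$. The space $\mathcal S_{bc}(g)$ is spanned by their restrictions to $bc$. The construction therefore returns $\beta$, which proves uniqueness. ∎

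## 5 Random stabiliser states

### 5.1 A second moment estimate

A uniformly random Lagrangian in a symplectic $\mathbb F_2$-space of dimension $2N$ contains a given non-zero vector with probability $1/(2^N+1)$. Conditioned on containing $f$, its image in $f^\perp/\langle f\rangle$ is again uniform. So it contains $s$ given independent, pairwise orthogonal vectors with probability
$$\pi_s=\prod_{i=0}^{s-1}(2^{N-i}+1)^{-1}=2^{-sN+s(s-1)/2}\big(1+O(2^{-N})\big), \tag{5}$$
for fixed $s$.

**Lemma 14.** *Fix $m$ and $0<\varepsilon\le1$. Let $v=(v_1,\dots,v_m)$ be a random tuple of pairwise orthogonal vectors in this space. Suppose that, for every $r\times m$ binary matrix $M$ of rank $r\ge1$, the tuple $Mv$ takes each value with probability at most $2^{-(r+\varepsilon)N}$. Then, with probability $1-O(2^{-\varepsilon N})$, a uniformly random Lagrangian $G$ contains all entries of some possible value of $v$.*

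*Proof.* The entries of $v$ are linearly dependent with probability $O(2^{-N})$. We condition on their independence, which for large $N$ at most doubles the assumed bounds. Put $\xi=\Pr_v[v\subset G]$. Then $\mathbb E\xi=\pi_m$, and $\mathbb E\xi^2=\Pr[v,v'\subset G]$ for an independent copy $v'$ of $v$.

If the spans of $v$ and $v'$ meet in dimension $r\ge1$, then $Mv=M'v'$ for one of boundedly many pairs of matrices of rank $r$. This case contributes at most
$$O(2^{-(r+\varepsilon)N})\,\pi_{2m-r}=O(2^{-\varepsilon N})\,\pi_m^2 .$$
The remaining case contributes at most
$$\pi_{2m}\Pr[\langle v_i,v'_j\rangle=0\ \ \forall i,j]=\pi_{2m}\,2^{-m^2}\sum_{C\in\mathbb F_2^{m\times m}}\mathbb E\,(-1)^{\sum_{ij}C_{ij}\langle v_i,v_j'\rangle}.$$

We bound the terms with $C\ne0$ by the usual Hadamard matrix argument [4]. If $C$ has rank $r$, write $C=M^{\mathsf T}M'$ with $r\times m$ matrices of rank $r$. The exponent becomes $\sum_k\langle(Mv)_k,(M'v')_k\rangle$. The expectation thus pairs the distributions of $Mv$ and $M'v'$ through a Hadamard matrix of operator norm $2^{rN}$. Each distribution has Euclidean norm $O(2^{-(r+\varepsilon)N/2})$, so the term is $O(2^{-\varepsilon N})$.

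By (5), $\pi_{2m}2^{-m^2}=\pi_m^2(1+O(2^{-N}))$. Hence $\mathbb E\xi^2\le\pi_m^2(1+O(2^{-\varepsilon N}))$, and Chebyshev's inequality bounds $\Pr[\xi=0]$ as claimed. ∎

### 5.2 Stabilisers of low weight

**Proposition 15.** *There is $c>0$ such that, for a uniformly random Lagrangian $G\subset V^n$, the set*
$$\mathcal L=\{g\in G:\ 3\le|\mathrm{supp}\,g|\le0.205\,n\}$$
*is rich with probability $1-O(2^{-cn})$.*

*Proof.* We may assume that $n$ is large. Put $\eta(x)=-x\log x-(1-x)\log(1-x)+x\log3$. For fixed $0<x\le3/4$, the number of vectors of weight $\lfloor xn\rfloor$ is $2^{\eta(x)n+O(\log n)}$, and so is the number of weight at most $xn$. We have
$$\eta(0.4)>\eta(0.2)>1.03,\qquad \eta(0.205)<1.06 .$$

*Minimality and (R1).* If some $g\in\mathcal L$ is not minimal, there is an $f\in G$, independent of $g$, supported in $\mathrm{supp}\,g$. If the equality defining a clean pair fails for $g,h\in\mathcal L$, there is an $f\in G$ outside their span, supported in the union of their supports. By (5), the probability of either event is
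$$O\big(2^{(1.06+0.41-2)n}+2^{(2.12+0.82-3)n}\big)=O(2^{-0.06n}).$$

*Condition (R2).* Fix $B,u,v$. Extend $u,v$ to $g,h$ by choosing, outside $B$, a uniformly random pair of vectors with disjoint supports of size $\lfloor n/5\rfloor$ each. Then $g,h$ are orthogonal and have admissible weights.

Each of $g$, $h$ and $g+h$ is uniform on more than $2^{1.03n}$ vectors. The pair is uniform on a set of size $(5\cdot3^{-1/5})^n\,2^{O(\log n)}$. Here $5\cdot3^{-1/5}>4$, because $5^5=3125>3072=3\cdot4^5$. So Lemma 14 applies with $m=2$ and an absolute constant $\varepsilon>0$. A union bound over the $O(n^3)$ choices of $B,u,v$ shows that (R2) fails with exponentially small probability.

*Condition (R3).* Put $m=249$. Fix $f\ne0$ with at least $m^2$ zero entries, and condition on $f\in G$. We construct random vectors $v_0,\dots,v_m$ of admissible weight whose sum is $f$.

Reserve one site $a$ with $f_a\ne0$, and distinct sites $a_{jk}$, $1\le j<k\le m$, at which $f$ vanishes. Divide the other sites into blocks $B_0,\dots,B_m$ whose sizes differ by at most one. On $B_i$, choose the $v_j$ with $j\ne i$ independently and uniformly of weight $\lfloor|B_i|/5\rfloor$, and let the prescribed sum determine $v_i$.

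On the reserved sites, let the sum determine $v_0$. At $a$, choose the entries of $v_1,\dots,v_m$ so that $\langle f,v_j\rangle=0$. At $a_{jk}$, give $(v_j,v_k)$ the value $(0,0)$ or $(X,Z)$, whichever makes $\langle v_j,v_k\rangle=0$, and let the other $v_l$ with $l\ge1$ vanish. Every $v_i$ now has weight at least $3$ and at most $n/5+n/250+O(1)\le0.205n$.

On each block, $(v_1,\dots,v_m)$ is obtained from the $m$ freely chosen vectors by an invertible $m\times m$ matrix and a translation. Let $M$ have rank $r$. After suitable $m-r$ of the free vectors on each block are fixed, $M(v_1,\dots,v_m)$ determines the other $r$. So it takes each value with probability at most $2^{-r\eta(0.2)n+O(\log n)}$, and this remains true modulo $f$.

Lemma 14 therefore applies in $f^\perp/\langle f\rangle$, with $N=n-1$ and $\varepsilon=0.03$. With conditional probability $1-O(2^{-0.03n})$, uniformly in $f$, the space $G$ contains such a tuple. It then contains $v_0$ too, and $f\in\mathrm{span}\,\mathcal L$.

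At most $n^{O(1)}3^n$ vectors have fewer than $m^2$ zero entries, and each non-zero vector lies in $G$ with probability less than $2^{-n}$. Thus
$$\mathbb E\,|G\setminus\mathrm{span}\,\mathcal L|=O(2^{0.97n}).$$
If $\mathcal L$ does not span $G$, this set has at least $2^{n-1}$ elements. Markov's inequality completes the proof. ∎

Theorem 2 follows from Proposition 15, Theorem 13 and Section 2.2.

**Corollary 16.** *All but a fraction $O(2^{-cn})$ of the graphs on $n$ labelled vertices are determined by their cut-rank function, up to local complementations.*

*Proof.* The Lagrangians $\{(x,Mx)\}$ with $M$ symmetric form a fraction $\prod_{i=1}^n(1+2^{-i})^{-1}>0.4$ of all Lagrangians. Changing the diagonal of $M$ is a local Clifford operation. So all but a fraction $O(2^{-cn})$ of graph states $\psi$ have a rich set.

Let $\phi$ be a graph state with the same cut-rank function, and hence the same entropies, as such a $\psi$. By Theorem 13, $\phi=(\bigotimes_aW_a)\psi$ for unitaries $W_a$. For $\psi$, the spaces $\mathcal S_a(g)$, $g\in\mathcal L$, are the three spaces $\mathrm{span}\{1,P\}$. Conjugation by $W_a$ maps them to the corresponding spaces of $\phi$, which are also spanned by Pauli operators. So every $W_a$ is a Clifford unitary. Graph states are related by local Clifford unitaries exactly when their graphs are related by local complementations [17]. ∎

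## 6 The toric code

*Proof of Theorem 4.* The state $\tau_T$ is the uniform superposition over the group $C$ of $T$-valued coboundaries. The projection of $C$ to an edge set $J$ has order $|T|^{r(J)}$, where $r(J)$ is the size of a spanning forest of $J$. Hence
$$S_{\tau_T}(J)=\big(r(J)+r(J^c)-(\ell^2-1)\big)\log|T| ,$$
and every $\tau_T$ is a model of $\tau_{\mathbb Z_2}$.

Conversely, let $\phi$ be a model. Here $G_J$ is spanned by $X$ on the cuts contained in $J$ and $Z$ on the cycles contained in $J$. We use the *stars*, which are the cuts around single vertices, and the *basic cycles*, which are the unit squares together with one horizontal and one vertical straight loop. For $\ell\ge5$, inspection of the cuts and cycles in the relevant edge sets shows that these elements are minimal and that the following pairs are clean:

- the stars at adjacent vertices, which touch;
- a basic cycle and a square sharing exactly one edge with it, which touch;
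- a basic cycle and the star at one of its vertices, which cross.

By Lemmas 7–10, all edges have the same dimension $d$. Each edge $e$ has an $X$-basis and a $Z$-basis, with groups $\Gamma_{e,X}$ and $\Gamma_{e,Z}$ of order $d$ in non-degenerate pairing. The crossings connect the support of each star and each basic cycle. So Lemma 11 gives a group $T_v$ for each vertex $v$, and a group $T_\sigma$ for each basic cycle $\sigma$, all having $\phi$ as an eigenvector.

For an edge $e=vw$, identify $T_v$ with $T_w$ by matching the elements whose factors on $e$ are mutually inverse. We check that these identifications are consistent around a basic cycle $\sigma$, with vertices $v_0,\dots,v_s=v_0$ and edges $e_i=v_iv_{i+1}$, where $e_s=e_0$. Let $\alpha_i\in T_{v_i}$ be successively matched. Fix $\chi\in T_\sigma$, and let $\kappa_i$ be the commutator of $\alpha_i$ and $\chi$ on $e_i$. The commutator of $\alpha_{i+1}$ and $\chi$ is $\kappa_i^{-1}$ on $e_i$, and it is trivial overall because they share an eigenvector. So $\kappa_{i+1}=\kappa_i$. Hence $\kappa_s=\kappa_0$ for every $\chi$, and non-degeneracy gives $\alpha_s=\alpha_0$.

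The basic cycles normally generate the fundamental group of the lattice graph. All the $T_v$ are therefore identified with a single abelian group $T$ of order $d$. An element $\alpha\in T$ acts on $e$ by an operator $U_e(\alpha)$ from the head of $e$, and by its inverse from the tail. Normalising these operators to fix one vector of the $X$-basis makes $U_e$ a representation.

This representation permutes the lines of the $Z$-basis freely, since an operator which fixes one of them commutes with $\Gamma_{e,Z}$. Choose a product $\bigotimes_e|0\rangle_e$ of $Z$-basis vectors with non-zero amplitude in $\phi$, and label the $Z$-bases by $|\alpha\rangle_e=U_e(\alpha)|0\rangle_e$. The vertex operators now generate the translations by $C$, so the support of $\phi$ contains $C$.

On a basic cycle $\sigma$, the restrictions of $C$ are all the $d^{|\sigma|-1}$ tuples with signed sum zero. They exhaust the Latin set of Lemma 9. Every configuration in the support of $\phi$ thus has signed sum zero on all basic cycles, and so lies in $C$. Since $\phi$ is an eigenvector of the translations by $C$, its amplitudes are proportional to a character of $C$. This extends to a product of characters of the edges, which local unitaries remove. So $\phi$ is equivalent to $\tau_T$.

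For $\phi=\tau_T$, the two bases of an edge are the computational and Fourier bases, and $\Gamma_{e,X}$ is the group of translations by $T$. Hence $T$ is an invariant of the equivalence class. ∎

## 7 Conclusion

For almost all qubit stabiliser states, the equalities in strong subadditivity determine the state up to the choice of a bilinear form. Two restrictions in this statement cannot be removed.

First, there are exceptional states. Let $C\subset\mathbb F_2^n$ be a linear code in which any two non-zero words have intersecting supports [6]. A random linear code of rate $1/10$ has this property with high probability, since $4^{1/10}\cdot\frac34<1$. For every $J$, either $J$ or $J^c$ supports no non-zero word. On that side, the marginal of $\sum_{x\in C}e^{i\vartheta_x}|x\rangle$ is diagonal and independent of the phases. All these states therefore have the entropies of a stabiliser state. If $|C|>3n+1$, a dimension count shows that most of them are equivalent to no $n$-qubit stabiliser state.

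Second, the equalities must be exact if the dimension is unbounded. With a new local basis vector $|{*}\rangle$, the usual dilution (cf. [14])
$$\sqrt{1-1/k}\;|{*}\rangle^{\otimes n}+\sqrt{1/k}\;|\psi\rangle^{\otimes k}$$
has entropy vector tending to $S_\psi$, although its overlap with a product state tends to one. See also [2] for other points of the closed entropy cone which are not attained.

Our argument for random states needs two almost disjoint stabilisers which together occupy fewer than half of the sites. The count which provides them is specific to qubits.

**Question 17.** For a fixed odd prime $p$, are almost all stabiliser states of $n$ systems of dimension $p$ determined by their entropies?
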